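\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,algorithm,algorithmic}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\A}{\mathbf{A}}
\newcommand{\B}{\mathbf{B}}
\newcommand{\K}{\mathbf{K}}
\newcommand{\Q}{\mathbf{Q}}
\newcommand{\G}{\mathbf{G}}
\newcommand{\Pj}{\mathbf{P}}
\newcommand{\Id}{\mathbf{I}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\exc}{exc}

\title{Higher-order Singular Value Decomposition\\ from too few entries to complete the tensor}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The higher-order singular value decomposition (HOSVD) describes a tensor by a core and one orthonormal factor per mode. When entries are missing, the factors are usually computed along with a completion of the tensor, which requires about as many observations as the core has entries, or more.

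We determine how many observations the factors alone require. Suppose that the core has $R$ entries, that the factors have $d\le R$ entries in total, and that the ranks are at most a small fraction of the dimensions. Then order $\sqrt{dR}$ random entries are necessary and sufficient to find nearly optimal factors of an arbitrary bounded tensor. The minimax excess error from $s\le R$ entries is of order $\min\{1,\sqrt{dR}/s\}$. There is no logarithmic factor, and no assumption on the rank, conditioning or singular value gaps of the tensor.

For random tensors of large multilinear rank we also find the exact threshold and the limiting optimal error. For an $m\times m\times m$ tensor of rank $(r,r,r)$, the factors become recoverable abruptly at about $3.98\sqrt m\,r^2$ entries, far below the number at which missing entries can be predicted. The results are information-theoretic: our estimators do not run in polynomial time.
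\end{abstract}

\section{Introduction}
The HOSVD \cite{DDV1} attaches to each mode of a multi-dimensional array a dominant subspace. In tasks such as face recognition from damaged images \cite{Geng}, the decomposition is the object of interest, and the missing values are only an obstacle. Xu \cite{Xu} stressed this distinction. He formulated the decomposition of an incomplete tensor as a problem in its own right and measured numerically how many entries are needed to recover the factors.

Let $\M\in\RR^{m_1\times\cdots\times m_N}$ and fix ranks $r_n\le m_n$. The goal is to find matrices $\A_n\in\RR^{m_n\times r_n}$ with orthonormal columns that nearly solve
\begin{equation}\label{eq:goal}
\min_{\A}\ \|\M-\M\times_1\A_1\A_1^\top\cdots\times_N\A_N\A_N^\top\|_F^2,
\end{equation}
when only the entries indexed by a set $\Omega$ are known. Throughout, each index belongs to $\Omega$ independently with probability $p$, and
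\[
V=\prod_n m_n,\qquad R=\prod_n r_n,\qquad d=\sum_n m_nr_n,\qquad s=pV.
\]
These are the sizes of the tensor, the core and the factors, and the expected size of the sample. The model of \cite{Xu} is
\begin{equation}\label{eq:xu}
\min_{\mathcal C,\A}\ \|\mathcal P_\Omega(\mathcal C\times_1\A_1\cdots\times_N\A_N-\M)\|_F^2\quad\text{s.t. }\A_n^\top\A_n=\Id\ \text{ for all } n,
\end{equation}
where $\mathcal P_\Omega$ sets the entries outside $\Omega$ to zero. It estimates the core along with the factors, and so it also completes the tensor.

For $N\ge3$ the core can be much larger than the factors. One may therefore ask whether the cost of the decomposition is governed by $d$ or by $R$. We show that it is their geometric mean.

\subsection{Related work}
\subsubsection*{Completion and subspace estimation}
Guarantees for completing tensors of low multilinear rank are given in \cite{YZ,XY,XYZ}, among others. No such guarantee can hold for $s=o(R)$, even if the factors are known.

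For a very wide matrix, it is known that the column space can be estimated when completion is impossible \cite{MS,CLCPC,CLV,SZ}. These results apply to a tensor through its unfoldings. If $m_n=m$ and $r_n=r$ for all $n$, then \cite[Theorem 1]{CLCPC} recovers the factors of an incoherent, well-conditioned tensor from order $r\,m^{N/2}\log^2m$ entries. For fixed rank, \cite{SZ} obtains weak recovery without the logarithm. The lower bounds in \cite{CLCPC} concern matrices and do not account for low rank in the other modes.

To our knowledge, these two routes give the best previous bounds. Our sample size $\sqrt{m\,r^{N+1}}$ is smaller than both whenever $m^{1/(N-1)}\ll r\ll m$. For example, if $N=3$ and $r=m^{3/4}$, both routes use at least order $m^{9/4}$ entries, whereas the correct order is $m^2$.

\subsubsection*{Tensors in Gaussian noise}
Factor estimation from a fully observed noisy tensor is studied in \cite{ZX,LCC}, and a model with a Gaussian core in \cite{ZZ}. Exact information-theoretic limits are known for tensors of fixed rank \cite{LMLKZ,JLM,CMX} and for matrices of growing rank \cite{HK,PBM}. Appendix \ref{app} adapts the convexity method of Chen, Mourrat and Xia \cite{CMX}. Replacing an observation channel by an equivalent Gaussian one is a familiar step in rank-one estimation \cite{KXZ}. In our setting the observations are noiseless and remain dependent given the factors, so the replacement needs a different argument.

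\subsubsection*{Quadratic functionals and comparison of channels}
The norm of an $R$-dimensional signal can often be estimated from $\sqrt R$ samples \cite{KV}, and in distribution testing a failure probability $e^{-d}$ costs $\sqrt{dR}+d$ samples \cite{DGPP}. Our rate has the same origin. To attain it we use the fact that erasure is ``less noisy'' than any channel with a small enough contraction coefficient \cite{PW,MP}; see also \cite{AB}. That comparison normally gives impossibility results for the noisy channel. We use it to construct estimators for the erasure channel. Building estimators from tests goes back to Le Cam and Birg\'e \cite{Bir}, and chaining of estimators appears in \cite{BM}.

\subsection{Contributions}
\begin{itemize}
\renewcommand\labelitemi{--}
\item For every bounded tensor, we estimate the objective of \eqref{eq:goal} uniformly in $\A$ from $O(d+\sqrt{dR})$ entries (Theorem \ref{thm:upper}). This solves \eqref{eq:goal} up to a small additive error. For low-rank tensors it also estimates the Gram matrices of the unfoldings, whose eigendecompositions give the HOSVD factors and singular values.
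\item We prove a matching lower bound, which determines the minimax error up to a constant for all $s\le R$ (Theorem \ref{thm:minimax}).
\item For the random tensors of the factor recovery experiment in \cite[Section 4.3]{Xu}, in a regime of large sublinear rank, we prove a discontinuous phase transition. We compute its location and the optimal error on both sides (Theorem \ref{thm:sharp}).
\end{itemize}

\subsection{Notation and preliminaries}
The order $N$ is fixed, and $c,C$ denote positive constants that depend only on $N$. We identify tensors with vectors in $\RR^V$, and write $\M(\omega)$ for an entry and $\M_{(n)}$ for the mode-$n$ unfolding. The norm $\|\cdot\|$ is Euclidean for vectors and tensors and spectral for matrices. The nuclear norm is $\|\cdot\|_*$, and the largest absolute entry is $\|\cdot\|_\infty$.

Let $\mathcal B$ be the set of tuples $\A=(\A_1,\dots,\A_N)$ with all $\|\A_n\|\le1$, and let $\mathcal O\subset\mathcal B$ consist of those with orthonormal columns. Put
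\[
\Pj_\A=\bigotimes_n\A_n\A_n^\top,\qquad F(\A;\M)=\langle\M,\Pj_\A\M\rangle .
\]

We use two standard inequalities. Let $z$ have independent centered entries that are standard Gaussian or bounded by $2$. By the Hanson--Wright and Hoeffding inequalities \cite{Ver}, for any matrix $\B$, vector $u$ and $x\ge1$, the variable $X=\langle u+z,\B(u+z)\rangle$ satisfies
\begin{equation}\label{eq:hw}
\Pr\Big\{|X-\E X|>C\big(\|\B\|\|u\|\sqrt x+\|\B\|_F\sqrt x+\|\B\|x\big)\Big\}\le e^{-x}.
\end{equation}
Next, let $I(X;Y)$ denote mutual information, and let $\Pr_0$ be the law under which $X$ and $Y$ keep their marginals but are independent. Fano's inequality states that every event $\mathcal E$ satisfies
\begin{equation}\label{eq:fano}
\Pr(\mathcal E)\,\log\frac1{\Pr_0(\mathcal E)}\le I(X;Y)+\log2 .
\end{equation}

\subsection{Outline}
Section \ref{sec:alg} constructs the estimator, and Section \ref{sec:err} proves that it is minimax optimal. Section \ref{sec:phase} establishes the phase transition, using a computation deferred to Appendix \ref{app}. Section \ref{sec:concl} concludes.

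\section{Algorithm}\label{sec:alg}
\subsection{Alternative formulation}
When $s\ll R$, a typical choice of factors fits the observed entries exactly with a suitable core (see Remark \ref{rem:sharp}). The objective of \eqref{eq:xu} then cannot identify good factors, so we work directly with \eqref{eq:goal}. For $\A\in\mathcal O$ its objective equals $\|\M\|^2-F(\A;\M)$, as in \cite{DDV2}. The excess error per entry is therefore
\[
\exc(\A;\M)=\frac1V\Big(\max_{\A'\in\mathcal O}F(\A';\M)-F(\A;\M)\Big).
\]
We will estimate $F(\,\cdot\,;\M)$ without estimating $\M$.

\subsection{Estimating one quadratic form}
There are exponentially many candidates $\A$, so each estimate must fail with exponentially small probability. This is easy to arrange under Gaussian noise, and the next lemma transfers the guarantee to missing entries. It is a minimax form of the comparison in \cite{PW,MP}, and we include the proof.

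\begin{lemma}\label{lem:transfer}
Let $\mathbb M$ be a finite set of tensors with entries in $[-1,1]$, and let $f:\mathbb M\to[0,1]$. Let $\mathcal Y=\M+\sigma\mathcal Z$, where $\mathcal Z$ is standard Gaussian and $\sigma^2=4/\log(1+p)$. Suppose that some estimator of $f(\M)$ from $\mathcal Y$ has mean squared error at most $\beta$ for every $\M\in\mathbb M$. Then so does some estimator from $(\Omega,\mathcal P_\Omega\M)$.
\end{lemma}

\begin{proof}
Fix a prior on $\mathbb M$. We claim that the Bayes risk under sampling is at most the Bayes risk under Gaussian noise. Change the observations from Gaussian to sampled one index at a time. When treating the index $\omega$, condition on the observations at all other indices. Under this conditional law put
\[
X=\M(\omega),\qquad w_x=\Pr(X=x),\qquad g(X)=\E[f\mid X]-\E f .
\]
An observation $O$ of $X$ lowers the mean squared error by $\E(\E[g\mid O])^2$. For sampling, this gain is $p\,\E g^2$. Let $\varphi_x$ be the density of $N(x,\sigma^2)$ and let $\bar\varphi=\sum_xw_x\varphi_x$. Since $\E g=0$, the gain for Gaussian noise is
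\[
\int\Big(\sum_xw_xg(x)\Big(\frac{\varphi_x}{\bar\varphi}-1\Big)\Big)^2\bar\varphi
\le\E g^2\sum_xw_x\Big(\int\frac{\varphi_x^2}{\bar\varphi}-1\Big)
\le\E g^2\max_{x,x'}\Big(\int\frac{\varphi_x^2}{\varphi_{x'}}-1\Big),
\]
by the Cauchy--Schwarz and Jensen inequalities. The maximum is at most $e^{4/\sigma^2}-1=p$, which proves the claim.

The Bayes risk under sampling is thus at most $\beta$ for every prior. There are finitely many possible samples, so the $[0,1]$-valued estimators form a compact convex set. The risk is continuous and convex in the estimator and linear in the prior. The minimax theorem completes the proof.
\end{proof}

From now on, $\mathbb M$ is the set of tensors with entries in $[-1,1]\cap V^{-1}\mathbb Z$.

\begin{lemma}\label{lem:quad}
Let $\B\in\RR^{V\times V}$ have rank at most $2R$ and norm at most $\eta$, and let $x\ge d$. There is an estimator $\hat f$ from $(\Omega,\mathcal P_\Omega\M)$ such that, for every $\M\in\mathbb M$, with probability at least $1-e^{-x}$,
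\begin{equation}\label{eq:quad}
|\hat f-\langle\M,\B\M\rangle|\le C\eta V\Big(\sqrt{\frac xs}+\frac{\sqrt{Rx}+x}{s}\Big).
\end{equation}
\end{lemma}

\begin{proof}
Write $f=\langle\M,\B\M\rangle$, so that $|f|\le\eta V$. With $\mathcal Y$ as above, the estimator $\tilde f=\langle\mathcal Y,\B\mathcal Y\rangle-\sigma^2\tr\B$ is unbiased. We have $\sigma^2\le6V/s$, $\|\M\|\le\sqrt V$ and $\|\B\|_F\le\eta\sqrt{2R}$. Let $2\delta$ be the right side of \eqref{eq:quad}. If its constant $C\ge2$ is large enough, then \eqref{eq:hw} gives
\[
\Pr(|\tilde f-f|>\delta)\le\beta:=e^{-2x}/12 .
\]

The grid $\delta\mathbb Z\cap[-\eta V,\eta V]$ has at most $2\sqrt s+1\le3V\le3e^d$ points. For a grid point $a$, let $\mathbb M_a=\{\M\in\mathbb M:|f-a|>\delta\}$. On $\mathbb M_a$, the indicator $1\{\tilde f>a\}$ estimates $1\{f>a\}$ with mean squared error at most $\beta$. Apply Lemma \ref{lem:transfer} to $\mathbb M_a$ and round the resulting estimator to $0$ or $1$. This gives a test based on the sample whose error probability on $\mathbb M_a$ is at most $4\beta$.

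Let $\hat f$ be the largest grid point whose test returns $1$, or $-\eta V$ if there is none. With probability at least $1-12\beta e^d\ge1-e^{-x}$, every test with $|f-a|>\delta$ is correct. In that case $f-2\delta\le\hat f\le f+\delta$.
\end{proof}

\subsection{Estimating the whole objective}
The set $\mathcal B$ is the unit ball of the norm $\max_n\|\A_n\|$ on $\RR^d$. Let $\mathcal N_0=\{0\}$. For $i\ge1$, let $\mathcal N_i\subset\mathcal B$ be a $2^{-i}$-net with at most $(3\cdot2^i)^d$ points. Give each $\A\in\mathcal N_i$ a parent $\A^-\in\mathcal N_{i-1}$ at distance at most $2^{1-i}$. Changing one matrix at a time shows that $\A\mapsto\Pj_\A$ is $2N$-Lipschitz on $\mathcal B$. Hence
\begin{equation}\label{eq:link}
\B_{i,\A}:=\Pj_\A-\Pj_{\A^-}\quad\text{has rank at most $2R$ and norm at most $4N2^{-i}$.}
\end{equation}
Algorithm \ref{alg} estimates the quadratic forms of these increments and adds them up.

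\begin{algorithm}[h]
\caption{HOSVD factors without completion}\label{alg}
\begin{algorithmic}[1]
\STATE \textbf{Input:} $\Omega$, $p$, the ranks, and $\mathcal P_\Omega\M$ with entries in $[-1,1]$. Set $\ell=\lceil\log_2V\rceil$.
\STATE Round the observed entries toward zero to multiples of $1/V$.
\FOR{$i=1,\dots,\ell$ and $\A\in\mathcal N_i$}
\STATE Compute the estimate $\hat f_{i,\A}$ of Lemma \ref{lem:quad} for $\B_{i,\A}$, with $\eta=4N2^{-i}$ and $x=4di$.
\ENDFOR
\STATE For $\A\in\mathcal B$, let $\A^\ell$ be a nearest point of $\mathcal N_\ell$ and let $\A^{i-1}$ be the parent of $\A^i$. Set $\hat F(\A)=\sum_{i=1}^\ell\hat f_{i,\A^i}$.
\STATE Return $\hat F$ and a maximizer $\hat\A$ of $\hat F$ over $\mathcal O$.
\end{algorithmic}
\end{algorithm}

\begin{remark}[Computational cost]
Each test in Lemma \ref{lem:quad} comes from a finite convex program of exponential size. A polynomial-time method with our general guarantee would be surprising. Already for rank one, the guarantee needs only $O(m)$ noisy entries, while efficient methods are believed to need about $m^{N/2}$; see \cite{BaM}.
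\end{remark}

\section{Error analysis}\label{sec:err}
\subsection{Upper bound}
\begin{theorem}[Error of Algorithm \ref{alg}]\label{thm:upper}
Let $s\ge d$ and $\varepsilon_s=\sqrt{d/s}+\sqrt{dR}/s$. There is a constant $C_1$, depending only on $N$, such that for every tensor with $\|\M\|_\infty\le1$, with probability at least $1-e^{-d}$,
\begin{equation}\label{eq:unif}
\sup_{\A\in\mathcal B}|\hat F(\A)-F(\A;\M)|\le C_1V\varepsilon_s .
\end{equation}
Consequently $\E\exc(\hat\A;\M)\le C\varepsilon_s$. If $\M$ has multilinear rank at most $(r_1,\dots,r_N)$, then on the event \eqref{eq:unif} the function $\hat F$ also yields matrices $\hat\G_n$ with
\[
\|\hat\G_n-\M_{(n)}\M_{(n)}^\top\|_*\le4C_1V\varepsilon_s,\qquad n=1,\dots,N.
\]
\end{theorem}

\begin{remark}
Some bound on the entries is necessary, since a single huge entry is usually missed. For a general tensor, one can apply the theorem after scaling to the tensor $\M^b$ obtained by clipping the entries to $[-b,b]$. The bound in \eqref{eq:unif} becomes $C_1b^2V\varepsilon_s+2\|\M\|\|\M-\M^b\|$.
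\end{remark}

\begin{proof}[Proof of Theorem \ref{thm:upper}]
By Lemma \ref{lem:quad}, all the estimates $\hat f_{i,\A}$ satisfy \eqref{eq:quad} for the rounded tensor, except with probability at most $\sum_{i\ge1}(3\cdot2^i)^de^{-4di}\le e^{-d}$. Their errors along any chain then add up to at most
\[
CV\sum_{i\ge1}2^{-i}\Big(\sqrt{\frac{di}s}+\frac{\sqrt{Rdi}+di}s\Big)\le CV\varepsilon_s .
\]
The increments along the chain sum to $\Pj_{\A^\ell}$. Rounding $\M$ changes $F$ by at most $2$, and replacing $\A$ by $\A^\ell$ changes it by at most $2N$. Since $V\varepsilon_s\ge1$, this proves \eqref{eq:unif}. On that event $\exc(\hat\A;\M)\le2C_1\varepsilon_s$. The bound in expectation follows because $\exc\le1$ and $e^{-d}\le1/V\le\varepsilon_s$.

For the last claim, choose any $\hat\M$ of multilinear rank at most $(r_1,\dots,r_N)$ that satisfies \eqref{eq:unif} in place of $\M$. One exists, since $\M$ qualifies. Put $\hat\G_n=\hat\M_{(n)}\hat\M_{(n)}^\top$. For a tensor $\mathcal X$ of such rank, the maximum of $F(\A;\mathcal X)$ over all $\A_i$ with $i\ne n$ equals $\|\A_n^\top\mathcal X_{(n)}\|_F^2$. Therefore
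\[
\big|\tr\A_n^\top(\hat\G_n-\M_{(n)}\M_{(n)}^\top)\A_n\big|\le2C_1V\varepsilon_s\quad\text{whenever }\|\A_n\|\le1 .
\]
The matrix in parentheses has at most $r_n$ eigenvalues of each sign. For each sign, let $\A_n$ consist of the corresponding eigenvectors, padded with zero columns. Adding the two inequalities gives the claim.
\end{proof}

\subsection{Optimality}
\begin{theorem}[Minimax error]\label{thm:minimax}
There are constants $c,C,C_0>0$, depending only on $N$, with the following property. If $m_n\ge C_0r_n$ for all $n$, $d\le R$ and $0<s\le R$, then
\[
c\min\Big\{1,\frac{\sqrt{dR}}s\Big\}\le\inf_{\hat\A}\ \sup_{\|\M\|_\infty\le1}\E\exc(\hat\A;\M)\le C\min\Big\{1,\frac{\sqrt{dR}}s\Big\},
\]
where the infimum is over all estimators from $(\Omega,\mathcal P_\Omega\M)$ with values in $\mathcal O$.
\end{theorem}

\begin{proof}
The upper bound follows from Theorem \ref{thm:upper} and $\exc\le1$. For the lower bound, put $a^2=c_0\min\{1,\sqrt{dR}/s\}$. We will choose $c_0\le1$ small and then $C_0$ large. Take independent matrices $\Q_n\in\{\pm1\}^{m_n\times r_n}$ of random signs, a standard Gaussian core $\mathcal C$ and a standard Gaussian tensor $\mathcal Z$. Set
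\[
\mathcal X=R^{-1/2}\,\mathcal C\times_1\Q_1\cdots\times_N\Q_N,\qquad\M=\operatorname{sign}(a\mathcal X+\mathcal Z).
\]
Given $\Q=(\Q_1,\dots,\Q_N)$, each entry of $\mathcal X$ is standard Gaussian. Fix any estimator $\hat\A$.

\emph{Step 1: the sample says little about $\Q$.} Let $\K$ be the principal submatrix of $\bigotimes_n(\Q_n\Q_n^\top/r_n)$ indexed by $\Omega$. It has unit diagonal. Given $\Q$ and $\Omega$, the entries of $(a\mathcal X+\mathcal Z)/\sqrt{1+a^2}$ in $\Omega$ are Gaussian with covariance $\Id+\frac{a^2}{1+a^2}(\K-\Id)$. Since $\lambda-\log(1+\lambda)\le\lambda^2$ for $\lambda\ge-1/2$, the relative entropy of this law with respect to $N(0,\Id)$ is at most $a^4\|\K-\Id\|_F^2$. By data processing,
\[
I(\Q;\hat\A)\le a^4\,\E\|\K-\Id\|_F^2\le a^4p^2\prod_n\Big(m_n+\frac{m_n^2}{r_n}\Big)\le\frac{2^Na^4s^2}R\le2^Nc_0^2\,d .
\]

\emph{Step 2: $\hat\A$ misses a constant fraction of $\mathcal X$.} We may assume $m_1r_1\ge d/N$. Consider the event
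\[
\|(\Id-\hat\A_1\hat\A_1^\top)\Q_1\|_F^2\le m_1r_1/4 .
\]
If $\hat\A$ were independent of $\Q$, the left side would have mean $(m_1-r_1)r_1$, and by \eqref{eq:hw} the event would have probability at most $e^{-cd}$. Since $d\ge C_0$, Step 1 and \eqref{eq:fano} show that its true probability is at most $1/4$.

Note that $R/r_1\ge m_1\ge C_0r_1$. By the usual bound for tall subgaussian matrices \cite[Theorem 4.6.1]{Ver}, with probability at least $3/4$ the smallest squared singular value of each $\Q_n$ is at least $m_n/4$, and that of $\mathcal C_{(1)}$ is at least $R/(4r_1)$. Thus, with probability at least $1/2$,
\[
\|\mathcal X-\Pj_{\hat\A}\mathcal X\|^2\ge\|(\Id-\hat\A_1\hat\A_1^\top)\mathcal X_{(1)}\|_F^2\ge4^{-N-1}V .
\]
Let $\A^*\in\mathcal O$ have ranges containing those of the $\Q_n$. Then
\begin{equation}\label{eq:miss}
\E\big[F(\A^*;\mathcal X)-F(\hat\A;\mathcal X)\big]\ge4^{-N-2}V .
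\end{equation}

\emph{Step 3: from $\mathcal X$ to $\M$.} Let $\mathcal U=\E[\M\mid\mathcal X]$. Entrywise, $|\mathcal U|\le|a\mathcal X|$ and $|\mathcal U-\sqrt{2/\pi}\,a\mathcal X|\le|a\mathcal X|^3$. Hence
\[
\E\sup_{\A\in\mathcal O}\Big|F(\A;\mathcal U)-\frac{2a^2}\pi F(\A;\mathcal X)\Big|\le Ca^4V .
\]
Given $\mathcal X$, the entries of $\M-\mathcal U$ are independent, centered and bounded by $2$. For $\A\in\mathcal O$,
\[
\E[F(\A;\M)\mid\mathcal X]=F(\A;\mathcal U)+R-\sum_\omega\Pj_\A(\omega,\omega)\,\mathcal U(\omega)^2 .
\]
The last sum is at most $(R\sum_\omega\mathcal U(\omega)^4)^{1/2}$, whose mean is at most $a^2\sqrt{3RV}$.

To bound the fluctuation of $F(\A;\M)$ about its conditional mean, apply \eqref{eq:hw} to the increments \eqref{eq:link}. The largest fluctuation at level $i$ has conditional mean at most $C2^{-i}(\|\mathcal U\|\sqrt{di}+\sqrt{Rdi}+di)$. Summing over $i\ge1$ and collecting the three errors, we obtain
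\begin{equation}\label{eq:compare}
\E\sup_{\A\in\mathcal O}\Big|F(\A;\M)-R-\frac{2a^2}\pi F(\A;\mathcal X)\Big|\le C\big(a^4V+a^2\sqrt{RV}+a\sqrt{dV}+\sqrt{dR}\big).
\end{equation}
We have $V\ge C_0R$ and $a^2\ge c_0\sqrt{d/R}$, so $a^2V\ge c_0C_0\sqrt{dR}\ge c_0C_0d$. When $c_0C_0\ge1$, the right side of \eqref{eq:compare} is therefore at most $C(c_0+(c_0C_0)^{-1/2})a^2V$. For small $c_0$ and large $C_0$, \eqref{eq:miss} and \eqref{eq:compare} give
\[
V\,\E\exc(\hat\A;\M)\ge\E\big[F(\A^*;\M)-F(\hat\A;\M)\big]\ge ca^2V .
\]
The worst-case error is at least this average error.
\end{proof}

\section{Phase transition for random tensors}\label{sec:phase}
We now consider tensors of exactly low rank, observed without noise. Let $N\ge3$, $m_n=m$ and $r_n=r$. Let $\A_1,\dots,\A_N$ be independent uniformly distributed matrices with orthonormal columns, and let $\mathcal C$ be an independent standard Gaussian core. Put
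\[
\M=\sqrt{V/R}\ \mathcal C\times_1\A_1\cdots\times_N\A_N,\qquad\Pj_n=\A_n\A_n^\top,\qquad P=(\Pj_1,\dots,\Pj_N).
\]
Given $P$, the tensor $\M$ is centered Gaussian with covariance $\Sigma=(V/R)\Pj_\A$. We let $m\to\infty$ and assume
\begin{equation}\label{eq:regime}
\frac rm\to0,\qquad\frac{r^{N-1}}{m\log^6m}\to\infty,\qquad\frac s{\sqrt{m\,r^{N+1}}}\to\gamma\in(0,\infty).
\end{equation}
With $L=mr$, this gives $s^2/(RL)\to\gamma^2$, $L=o(s)$ and $s=o(R/\log^3m)$. Define
\[
J(x)=-\frac{x+\log(1-x)}2,\qquad\gamma_N^2=\min_{0<x<1}\frac{4NJ(x)}{x^{2N}} .
\]

\begin{theorem}[Sharp threshold for the factors]\label{thm:sharp}
Under \eqref{eq:regime}, for every mode $n$,
\[
\lim_{m\to\infty}\frac1r\,\E\big\|\Pj_n-\E[\Pj_n\mid\Omega,\mathcal P_\Omega\M]\big\|_F^2=
\begin{cases}1,&\gamma<\gamma_N,\\ 1-x_\gamma^2,&\gamma>\gamma_N,\end{cases}
\]
where $x_\gamma$ is the largest solution in $(0,1)$ of $\gamma^2x^{2N-2}(1-x)=1$.
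\end{theorem}

\begin{remark}
Numerically, $\gamma_3\approx3.98$ and $\gamma_4\approx4.96$. For $N=3$ the error drops at the threshold from $1$ to about $0.18$. For large $\gamma$ it is asymptotic to $2/\gamma^2$. Below the threshold, the Cauchy--Schwarz inequality shows that every estimated factor has $\E\|\A_n^\top\hat\A_n\|_F^2=o(r)$, like a random guess. Above it, the $r$ leading eigenvectors of the posterior mean attain at least $(x_\gamma^2-o(1))r$.
\end{remark}

\begin{remark}[Comparison with completion]\label{rem:sharp}
Even given $\A$, the posterior covariance of $\mathcal C$ is a projection of rank at least $R-|\Omega|$. Every completion therefore has $\E\|\hat\M-\M\|^2\ge(1-s/R)\E\|\M\|^2$, asymptotically the error of the zero tensor. Moreover, by Lemma \ref{lem:gram}, factors drawn independently of $\M$ interpolate the data with high probability. They are then global minimizers of \eqref{eq:xu}.
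\end{remark}

The proof compares the information carried by one more entry with that carried by a Gaussian observation of $\Pj_\A$. The two turn out to be the same function of the current estimation error. We can therefore exchange the entries for Gaussian observations one at a time.

The error in the theorem is bounded and monotone in the number of observations, and $|\Omega|/s\to1$ in probability. So we may assume that $s$ is an integer and that $\Omega$ consists of indices $\omega_1,\dots,\omega_s$ drawn uniformly without replacement.

\subsection{Gaussian observations of the subspaces}
For two tuples $P,P'$, define the overlaps $q_n=\tr(\Pj_n\Pj_n')/r\in[0,1]$ and write $q=(q_1,\dots,q_N)$. Let $\xi$ be a polynomial in $q$ with nonnegative coefficients. To each of its monomials $b\prod_nq_n^{k_n}$ associate the vector $\sqrt b\bigotimes_n(\Pj_n/\sqrt r)^{\otimes k_n}$, and let $\Psi_\xi(P)$ be the direct sum of these vectors. Then $\langle\Psi_\xi(P),\Psi_\xi(P')\rangle=\xi(q)$. Put
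\[
Y_\xi=\sqrt{2L}\,\Psi_\xi(P)+Z,
\]
where $Z$ is fresh standard Gaussian noise. Observing both $Y_\xi$ and $Y_\zeta$ is equivalent to observing $Y_{\xi+\zeta}$. We write $\xi_0(q)=q_1\cdots q_N$ and $\mathbf 1=(1,\dots,1)$.

Given data $D$, we always take $P'$ to be a fresh sample from the posterior of $P$. Thus $(P',D)$ has the same law as $(P,D)$, and $\E\xi(q)=\E\|\E[\Psi_\xi\mid D]\|^2$. This quantity is nondecreasing as data are added, and $\xi(\mathbf 1)-\E\xi(q)$ is the minimum mean squared error for $\Psi_\xi$. The identity of Guo, Shamai and Verd\'u \cite{GSV} reads
\begin{equation}\label{eq:immse}
\frac{d}{du}I(P;D,Y_{u\xi})=L\big(\xi(\mathbf 1)-\E\xi(q)\big),
\end{equation}
where the posterior is taken given $(D,Y_{u\xi})$. The following lemma is proved in Appendix \ref{app}.

\begin{lemma}\label{lem:gauss}
For each fixed $\xi$ we have $I(P;Y_\xi)/L\to\xi(\mathbf 1)-\Phi(\xi)$, where
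\[
\Phi(\xi)=\max_{x\in[0,1)^N}\Big\{\xi(x_1^2,\dots,x_N^2)-\sum_nJ(x_n)\Big\}.
\]
\end{lemma}

\subsection{The information in one entry}
Let $\tau=1/\log m$, and let $\K_j$ be the principal submatrix of $\Sigma$ on $\omega_1,\dots,\omega_j$. Let $\mathcal G_j$ be the event that $\|\Sigma-\Id\|_\infty\le\tau^3$ and $\|\K_j-\Id\|\le\tau$. These events decrease with $j$.

\begin{lemma}\label{lem:gram}
We have $\Pr(\mathcal G_s)\ge1-O(V^{-8})$.
\end{lemma}

\begin{proof}
For a fixed unit vector $u$ and $0<t<1$, we have $\Pr(|\frac mru^\top\Pj_nu-1|>t)\le2e^{-crt^2}$ \cite[Lemma 5.3.2]{Ver}. Since $r\ge m^{1/(N-1)}$, polarization and a union bound give $\|\Sigma-\Id\|_\infty\le\tau^3$ except with probability $o(V^{-8})$.

We now use \cite[Theorem 3.1]{CD}, which states the following. Let $\mathbf X$ be a full-rank matrix with $V$ unit columns, and let $t\in(0,1)$ and $\alpha\ge1$. Suppose that distinct columns have inner products at most $t/(2(1+\alpha)\log V)$ in absolute value, and that
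\[
s\le\frac{t^2V}{4(1+\alpha)e^2\|\mathbf X\|^2\log V}.
\]
Then the Gram matrix of a uniformly chosen set of $s$ columns is within $t$ of $\Id$ in norm, except with probability $216V^{-\alpha}$.

Take for $\mathbf X$ the matrix $\bigotimes_n\A_n^\top$ with its columns normalized. When $\|\Sigma-\Id\|_\infty\le\tau^3$, the inner products are at most $2\tau^3$ and $\|\mathbf X\|^2\le2V/R$. Both hypotheses hold for large $m$ with $t=\tau/2$ and $\alpha=8$. Undoing the normalization changes the Gram matrix by $O(\tau^3)$.
\end{proof}

Noiseless entries can carry infinite information on rare degenerate events, so we modify their law slightly. Suppose $y=(y_1,\dots,y_j)$ has been generated. On $\mathcal G_j$ define
\[
\mathcal T_j=\Sigma(\cdot,\omega_{\le j})\K_j^{-1}y,\qquad k_j=\Sigma(\omega_{\le j},\omega_{j+1}),\qquad e_j=k_j^\top\K_j^{-1}k_j .
\]
On $\mathcal G_{j+1}$, let $\mu_j$ be $\mathcal T_j(\omega_{j+1})$ clipped to $[-\tau^{1/4},\tau^{1/4}]$, and let $v_j=\Sigma(\omega_{j+1},\omega_{j+1})-e_j$. Off $\mathcal G_{j+1}$, let $\mu_j=0$ and $v_j=1$. With independent standard Gaussians $z_1,z_2,\dots$, set
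\begin{equation}\label{eq:seq}
y_{j+1}=\mu_j+\sqrt{v_j}\,z_{j+1}.
\end{equation}
On $\mathcal G_{j+1}$ we have $e_j\le2\|k_j\|^2\le2\tau^2$. Hence, for large $m$, $|v_j-1|\le\tau$ always holds. It follows that $\E y_j^2=1+o(1)$ and $\E\|y\|^4=O(s^2)$.

On $\mathcal G_s$ and without clipping, \eqref{eq:seq} is the Gaussian conditioning formula and generates the true entries $\M(\omega_j)$. For that sequence, $\mathcal T_j(\omega_{j+1})$ is $N(0,e_j)$ given $P$ and the indices. It exceeds $\tau^{1/4}$ in absolute value with probability at most $2\exp(-\tau^{-3/2}/4)$. So there is an event $\mathcal E\subset\mathcal G_s$, of probability at least $1-V^{-7}$, on which no clipping occurs and the two sequences agree. It therefore suffices to prove the theorem for \eqref{eq:seq}.

We also allow side information $W$ such that $(P,W)$ is independent of the indices and of the $z_j$, and $I(P;W)=O(L)$. Let
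\[
D_j=(W,\omega_{\le j},y_{\le j}),\qquad\rho_j=\E\xi_0(q),
\]
where the posterior is taken given $D_j$. Finally, let $W_0$ list the diagonal entries of all the $\Pj_n$, rounded down to multiples of $1/(NV)$. Its entropy is $O(m\log m)=o(L)$.

\begin{lemma}\label{lem:step}
Let $\Delta_j=I(P;D_{j+1})-I(P;D_j)$. Then
\[
\Delta_j\ge\frac j{2R}(1-\rho_j)-o(s/R).
\]
If $W$ includes $W_0$, then $\Delta_j=\frac j{2R}(1-\rho_j)+o(s/R)$. The errors are uniform in $j<s$ and in $W$, given the bound on $I(P;W)$.
\end{lemma}

\begin{proof}
Write $\E_j$ and $\Var_j$ for the mean and variance given $(D_j,\omega_{j+1})$. Given $D_j$, the index $\omega_{j+1}$ is independent of $P$. Hence $\Delta_j=I(P;y_{j+1}\mid D_j,\omega_{j+1})$.

\emph{Step 1: reduction to a variance.} By Hoeffding's lemma,
\[
\log\E_je^{\lambda(y_{j+1}-\E_j\mu_j)}\le(1+\tau+\sqrt\tau)\lambda^2/2\quad\text{for all }\lambda .
\]
The variational formula for relative entropy, optimized over $\lambda$, gives the first inequality in
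\begin{equation}\label{eq:sandwich}
\frac{\E\Var_j\mu_j}{2(1+\tau+\sqrt\tau)}\le\Delta_j\le\frac{\E\Var_j\mu_j}{2(1-\tau)}+\E\Var_jv_j .
\end{equation}
For the second, the Gaussian law maximizes entropy at a given variance, so
\[
\Delta_j\le\tfrac12\E\big[\log(\E_jv_j+\Var_j\mu_j)-\E_j\log v_j\big].
\]
Expanding the logarithms about $\E_jv_j$ gives the bound. In particular $\Delta_j=o(1)$, and hence
\begin{equation}\label{eq:small}
I(P;D_j)=o(s).
\end{equation}

If $W$ includes $W_0$, then on $\mathcal G_{j+1}$ the data determine $\Sigma(\omega_{j+1},\omega_{j+1})$ to within $1/R$, and so determine $v_j$ to within $e_j+1/R$. On that event $e_j^2\le4\tau^2\|k_j\|^2$. Also,
\[
\E\|k_j\|^2\le\frac{j\|\Sigma\|_F^2}{V(V-1)}\le\frac{2j}R .
\]
Thus $\E\Var_jv_j=O(\tau^2s/R+R^{-2})=o(s/R)$. In view of \eqref{eq:sandwich}, both claims will follow from
\begin{equation}\label{eq:var}
\E\Var_j\mu_j=\frac jR(1-\rho_j)+o(s/R).
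\end{equation}

\emph{Step 2: reduction to a quadratic form.} A prime will denote a quantity computed from $P'$ in place of $P$, with the same data. Then $\E\Var_j\mu_j=\frac12\E(\mu_j-\mu_j')^2$. Let $\mathcal G=\mathcal G_j\cap\mathcal G_j'$. Outside an event of probability $2V^{-7}$,
\[
\mu_j-\mu_j'=1_{\mathcal G}\,(\mathcal T_j-\mathcal T_j')(\omega_{j+1}).
\]
On $\mathcal G$, all entries of $\mathcal T_j$ and $\mathcal T_j'$ are at most $2\|y\|$ in absolute value. The exceptional event therefore contributes $O(sV^{-3})$ to the second moment. Both tensors equal $y$ on $\omega_{\le j}$, and $\omega_{j+1}$ is uniform on the remaining indices. Hence
\[
\E\Var_j\mu_j=\frac{\E\,1_{\mathcal G}\|\mathcal T_j-\mathcal T_j'\|^2}{2(V-j)}+o(s/R).
\]
Let $\B$ be the principal submatrix of $(V/R)\Pj_\A\Pj_{\A'}$ on $\omega_{\le j}$. On $\mathcal G$ we have $\|\B\|^2\le\|\K_j\|\|\K_j'\|\le(1+\tau)^2$, and
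\begin{align*}
\frac RV\|\mathcal T_j-\mathcal T_j'\|^2&=y^\top\big(\K_j^{-1}+(\K_j')^{-1}-2\K_j^{-1}\B(\K_j')^{-1}\big)y\\
&=2\|y\|^2-2y^\top\B y+O(\tau\|y\|^2).
\end{align*}
Recall that $\E\|y\|^2=j+o(s)$ and $\E\|y\|^4=O(s^2)$. To prove \eqref{eq:var}, it is now enough to show that
\begin{equation}\label{eq:form}
y^\top\B y=j\,\xi_0(q)+o(s)\quad\text{in probability.}
\end{equation}

\emph{Step 3: removing the dependence between $P'$ and the data.} Fix $\delta\in(0,1)$ and consider
\[
\mathcal F=\mathcal E\cap\mathcal G_j'\cap\{|y^\top\B y-j\xi_0(q)|>\delta s\}.
\]
Suppose first that $P'$ is independent of $X=(P,W,\omega_{\le s},z_{\le s})$, and condition on $P$ and $P'$. Unless $\mathcal F$ is then empty, the diagonal entries of $(V/R)\Pj_\A\Pj_{\A'}$ are bounded by $2$ in absolute value. Their average is $\xi_0(q)$. Hoeffding's inequality for sampling without replacement \cite{Hoe} gives $|\tr\B-j\xi_0(q)|\le\delta s/3$, except with probability $2e^{-c\delta^2s}$.

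Now condition also on indices for which $\mathcal G$ holds. Then $|\tr(\B\K_j)-\tr\B|\le2\tau s$. On $\mathcal E$, the vector $y$ equals the vector of true entries, whose conditional law is $N(0,\K_j)$. By \eqref{eq:hw}, the quadratic form of that vector is within $\delta s/3$ of $\tr(\B\K_j)$, except with probability $e^{-c\delta^2s}$. Altogether, $\Pr_0(\mathcal F)\le3e^{-c\delta^2s}$.

For the actual posterior sample, data processing and \eqref{eq:small} give
\[
I(X;P')\le I(D_j;P')=I(D_j;P)=o(s).
\]
So $\Pr(\mathcal F)\to0$ by \eqref{eq:fano}, which proves \eqref{eq:form}.
\end{proof}

\subsection{Exchanging entries for Gaussian observations}
\begin{lemma}\label{lem:exchange}
Let $t=\gamma^2/4$, and let $\zeta$ be a fixed polynomial with nonnegative coefficients. Then
\[
\frac1LI(P;\omega_{\le s},y_{\le s},Y_\zeta)\to t+\zeta(\mathbf 1)-\Phi(t\xi_0+\zeta).
\]
\end{lemma}

\begin{proof}
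Take $W=(W_0,Y_\zeta,Y_{u\xi_0})$, and write $I(j,u)$ and $\rho(j,u)$ for $I(P;D_j)$ and $\rho_j$. Put
\[
u_j=\sum_{i=j}^{s-1}\frac i{2RL},
\]
so that $u_s=0$ and $u_0\to t$. By Lemma \ref{lem:step} and \eqref{eq:immse},
\begin{align*}
I(j+1,u_{j+1})-I(j,u_{j+1})&=\frac j{2R}\big(1-\rho(j,u_{j+1})\big)+o(s/R),\\
I(j,u_j)-I(j,u_{j+1})&=L\int_{u_{j+1}}^{u_j}\big(1-\rho(j,u)\big)\,du .
\end{align*}
Increasing the parameter from $u_{j+1}$ to $u\le u_j$ amounts to adding a Gaussian observation whose mean has squared norm at most $s/R=o(1)$. This observation is within $o(1)$ of pure noise in total variation. Since $1-\rho$ is the minimum mean squared error for a unit vector, $\rho(j,u)=\rho(j,u_{j+1})+o(1)$ uniformly.

The two right sides therefore differ by $o(s/R)$. Summing over $j$ gives
\[
I(s,0)-I(0,u_0)=o(s^2/R)=o(L).
\]
Removing $W_0$, and replacing $u_0$ by $t$, changes each term by $o(L)$. Lemma \ref{lem:gauss} completes the proof.
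\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:sharp}]
Let $t=\gamma^2/4$, and set $x_\gamma=0$ if $\gamma<\gamma_N$. On $(0,1)$, the derivative of $tx^{2N}-NJ(x)$ has the sign of $\gamma^2x^{2N-2}(1-x)-1$. Since $x^{2N-2}(1-x)$ is unimodal, $x_\gamma$ is the unique maximizer of $tx^{2N}-NJ(x)$ when $\gamma\ne\gamma_N$. The inequality $\prod_nx_n^2\le\frac1N\sum_nx_n^{2N}$ then shows that $(x_\gamma,\dots,x_\gamma)$ is the unique maximizer in $\Phi(t\xi_0)$. By the envelope theorem, the derivative of $\Phi$ at $t\xi_0$ in a direction $\zeta$ is $\zeta(x_\gamma^2,\dots,x_\gamma^2)$.

Let $q$ be the overlap for the posterior given $(\omega_{\le s},y_{\le s})$ alone. The error in the theorem equals $1-\E q_n+o(1)$.

Fix $k\ge1$ and $u>0$. By \eqref{eq:immse} and monotonicity, adding $Y_{uq_n^k}$ increases the information by at most $Lu(1-\E q_n^k)$. Lemma \ref{lem:exchange} yields
\[
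\limsup\E q_n^k\le\frac{\Phi(t\xi_0+uq_n^k)-\Phi(t\xi_0)}u,
\]
and the right side tends to $x_\gamma^{2k}$ as $u\downarrow0$. Since $k$ is arbitrary, Markov's inequality gives
\begin{equation}\label{eq:qupper}
\Pr(q_n>x_\gamma^2+\delta)\to0\quad\text{for all $n$ and $\delta>0$.}
\end{equation}
This settles the case $\gamma<\gamma_N$.

For $\gamma>\gamma_N$, take $0<t'<t$ and $s'=\lfloor s\sqrt{t'/t}\rfloor$. Apply the lower bound of Lemma \ref{lem:step} with no side information. Since $\rho_j\le\rho_s=\E\xi_0(q)$,
\[
I(P;D_s)-I(P;D_{s'})\ge L(t-t')\big(1-\E\xi_0(q)\big)-o(L).
\]
Evaluating the left side by Lemma \ref{lem:exchange}, we get
\[
\liminf\E\xi_0(q)\ge\frac{\Phi(t\xi_0)-\Phi(t'\xi_0)}{t-t'},
\]
and the right side tends to $x_\gamma^{2N}$ as $t'\uparrow t$. By \eqref{eq:qupper}, $\E\xi_0(q)\le x_\gamma^{2N-2}\E q_n+o(1)$. Hence $\liminf\E q_n\ge x_\gamma^2$. Together with \eqref{eq:qupper}, this gives $\E q_n\to x_\gamma^2$.
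\end{proof}

\section{Conclusions}\label{sec:concl}
When the core is large, decomposing an incomplete tensor takes polynomially fewer entries than completing it. The required number is the geometric mean of the sizes of the core and the factors. We have proved this with matching bounds for arbitrary bounded tensors, and with the exact constant and limiting error for random tensors of low multilinear rank. We have not determined how much of this gain is available in polynomial time. In particular, we do not know whether an efficient method can improve on order $r\,m^{N/2}$ entries in the range $s=o(r^N)$.

\appendix
\section{Proof of Lemma \ref{lem:gauss}}\label{app}
\subsection*{One mode}
For $h\ge0$, let $\psi(h)=\max_{0\le x<1}\{hx^2-J(x)\}$. The maximizer is $x(h)=(1-\frac1{4h})_+$, and $\psi'(h)=x(h)^2$. For $h\ge1/4$,
\begin{equation}\label{eq:psi}
h-\psi(h)=\tfrac12\log(4h)+\tfrac1{16h}.
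\end{equation}
We claim that
\begin{equation}\label{eq:one}
i_m(h):=I(\Pj_1;Y_{hq_1})/L\to h-\psi(h).
\end{equation}
This is the known formula for matrix denoising at sublinear rank \cite{HK,PBM}. We give a short proof of the case needed.

After symmetrizing and scaling, the observation is $\theta\Pj_1+\G$. Here $\theta=2\sqrt h$, and $\G$ is from the Gaussian orthogonal ensemble with off-diagonal variance $1/m$. The spectrum of $\G$ converges to the semicircle law, with Stieltjes transform $g(z)=(z-\sqrt{z^2-4})/2$, and $\|\G\|\to2$ \cite{AGZ}. Suppose $\theta>1$. For nonreal $z$, put
\[
\Gamma=\A_1^\top(z-\G)^{-1}\A_1,\qquad\tilde\Gamma=\A_1^\top(z-\G-\theta\Pj_1)^{-1}\A_1 .
\]
Given $\G$, the matrix $\Gamma$ has mean $m^{-1}\tr(z-\G)^{-1}\,\Id$, and its entries have variance $O(1/m)$. Hence $\|\Gamma-g\Id\|_F^2/r\to0$ in probability. The resolvent identity $\tilde\Gamma=\Gamma+\theta\Gamma\tilde\Gamma$ then gives $\tr\tilde\Gamma/r\to g/(1-\theta g)$.

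This limit is the Stieltjes transform of a probability measure with an atom of mass $1-\theta^{-2}=x(h)$ at $\theta+1/\theta>2$. At most $r$ eigenvalues of the observation exceed $\|\G\|$. So the projection $\Pi$ onto its $r$ leading eigenvectors satisfies
\begin{equation}\label{eq:pca}
\tr(\Pj_1\Pi)/r\ge x(h)-o(1)\quad\text{in probability.}
\end{equation}
Using $x(h)\Pi$ as an estimator of $\Pj_1$ in \eqref{eq:immse}, we get $\limsup i_m'(h)\le1-\psi'(h)$. This also holds trivially for $h\le1/4$. By Fatou's lemma, the deficit $E_m(h)=h-\psi(h)-i_m(h)$ satisfies
\begin{equation}\label{eq:deficit}
E_m(0)=0,\qquad\liminf\big(E_m(h')-E_m(h)\big)\ge0\quad\text{for }h'\ge h .
\end{equation}

Next let $\Pi$ be a fixed projection of rank $r$. Let $u_1,\dots,u_r$ be the columns of $\A_1$, and put $b_i=u_i^\top\Pi u_i$. Given the earlier columns, $b_i$ is stochastically dominated by a $\mathrm{Beta}(\frac r2,\frac{m-2r}2)$ variable. With $k=(m-3r)/2$, the conditional mean of $(1-b_i)^{-k}$ is therefore at most
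\[
\frac{\mathrm B(\frac r2,\frac r2)}{\mathrm B(\frac r2,\frac{m-2r}2)}\le(Cm/r)^{r/2}=e^{o(m)} .
\]
If $\sum_ib_i\ge xr$, then $\prod_i(1-b_i)\le(1-x)^r$. For fixed $x\in(0,1)$, Markov's inequality gives
\[
\Pr\big(\tr(\Pj_1\Pi)\ge xr\big)\le e^{o(L)}(1-x)^{L/2}.
\]
Combining this with \eqref{eq:pca} and \eqref{eq:fano}, we obtain $\liminf i_m(h')\ge\frac12\log(4h')$ for $h'>1/4$. By \eqref{eq:psi}, $\limsup E_m(h')\le1/(16h')$. Letting $h'\to\infty$ in \eqref{eq:deficit} proves \eqref{eq:one}.

\subsection*{All modes}
We follow the method of \cite{CMX}. For $t\ge0$ and $h\in[0,\infty)^N$, define
\[
f_m(t,h)=t\xi(\mathbf 1)+\sum_nh_n-\frac1LI(P;Y_{t\xi},Y_{h_1q_1},\dots,Y_{h_Nq_N}).
\]
By \eqref{eq:immse}, $\partial_tf_m=\E\xi(q)$ and $\partial_{h_n}f_m=\E q_n$, so the $f_m$ are uniformly Lipschitz. They are also jointly convex. Indeed, consider scalar observations $\sqrt{\lambda_a}X_a+Z_a$. The Hessian of their mutual information in $\lambda$ is $-\frac12$ times the expected entrywise square of the posterior covariance of $X$ \cite{PP}. It is negative semidefinite by the Schur product theorem; see also \cite[Lemma 2.3]{CMX}.

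Let $f$ be a locally uniform limit of $f_m$ along a subsequence. By \eqref{eq:one} and independence, $f(0,h)=\sum_n\psi(h_n)$. We must show that $f(1,0)=\Phi(\xi)$.

\emph{The overlaps concentrate.} Let $(t,h)$ be an interior point at which $f$ is differentiable, and fix $n$. Put $\sigma=\sqrt{2h_n}$ and $X(P)=\sqrt m\,\Pj_n$, so that $Y:=Y_{h_nq_n}=\sigma X(P)+Z$. Let $\mathcal L(\tilde P)$ be the likelihood ratio of the other observations, under the parameter $\tilde P$, against pure noise. Integrating over the prior, define
\[
\Lambda(\sigma)=\frac1L\log\int\exp\big(\sigma\langle Z,X(\tilde P)\rangle+\sigma^2\langle X(P),X(\tilde P)\rangle\big)\mathcal L(\tilde P)\,d\tilde P .
\]
Then $\E\Lambda(\sigma)=f_m(t,h)+\sigma^2/2$. By rotation invariance, the law of $\Lambda(\sigma)$ given $P$ does not depend on $P$. The Gaussian Poincar\'e inequality therefore gives $\Var\Lambda(\sigma)=O(1/L)$. So, with the other parameters fixed, $\Lambda$ converges pointwise in probability to a deterministic function. That function has a derivative $w_0$ at $\sigma$.

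For a posterior sample $P'$, let $w=\langle Z,X(P')\rangle/L+2\sigma q_n$. Since $q_n\ge0$, for $u$ of either sign we have
\[
\E\big[e^{uLw}\mid P,\text{ data}\big]\le\exp\big(L(\Lambda(\sigma+u)-\Lambda(\sigma))\big).
\]
Markov's inequality with small positive and negative $u$ shows that $w\to w_0$ in probability. On the other hand, $w=\langle Y,X(P')\rangle/L+\sigma q_n$. The first term has the law of $\langle Y,X(P)\rangle/L$, which tends to $\sigma$. Hence $q_n$ converges in probability to a constant. By convexity, $\nabla f_m(t,h)\to\nabla f(t,h)$. It follows that
\begin{equation}\label{eq:hj}
\partial_tf=\xi(\nabla_hf)\quad\text{at every interior point of differentiability.}
\end{equation}

\emph{Upper bound.} At such a point write $\nabla_hf=(x_1^2,\dots,x_N^2)$ with $x_n\in[0,1]$. By convexity and \eqref{eq:hj}, for every $h'\in[0,\infty)^N$,
\[
f(t,h)\le t\xi(x_1^2,\dots,x_N^2)+\sum_n\big(\psi(h_n')-h_n'x_n^2+h_nx_n^2\big).
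\]
Letting $h_n'\to\infty$ and using \eqref{eq:psi} shows that $x_n<1$. The choice $h_n'=1/(4(1-x_n))$ gives $\psi(h_n')-h_n'x_n^2=-J(x_n)$. Thus $f(t,h)\le\Phi(t\xi)+\sum_nh_n$. Points of differentiability are dense, so $f(1,0)\le\Phi(\xi)$.

\emph{Lower bound.} Fix $x\in[0,1)^N$ and put $h_n=1/(4(1-x_n))$. Approach $(0,h)$ through interior points of differentiability. By \eqref{eq:hj}, a limit point of the gradients has the form $(\xi(b),b)$, and it is a subgradient of $f$ at $(0,h)$. Restricting to $t=0$ shows that $b_n=\psi'(h_n)=x_n^2$. Therefore
\[
f(1,0)\ge f(0,h)+\xi(b)-\sum_nb_nh_n=\xi(x_1^2,\dots,x_N^2)-\sum_nJ(x_n).
\]
Maximizing over $x$ completes the proof. \qed

\end{document}
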